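\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}

\title{\bf Training deep unfolding with an adversarial convex penalty:\\ a convex program and a complexity dichotomy}
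\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recently, Cui, Zhu, Cheng and Liang proposed to train an unfolded network jointly with a convex penalty. Every layer applies the proximal mapping of the penalty, while the penalty separates the layer outputs from real images. Their guarantee of convergence to the real image presupposes that this training problem has been solved. We determine when it can be solved, for linear forward operators, exact proximal layers and the class of all convex $1$-Lipschitz penalties. The answer depends only on the weights that the adversarial loss assigns to the $K$ layers. If an explicit $K\times K$ matrix of these weights is positive semidefinite, as it is for equal weights, then training on any finite data set is one convex program. It is solvable to accuracy $\varepsilon$ in time polynomial in the depth, the size of the data and $\log(1/\varepsilon)$. For every other fixed choice of rational weights, training is PPAD-hard. This includes a loss that sees only the last of $K\ge2$ layers. In the tractable case, stochastic training with weight decay also converges globally for linearly parametrized penalties. Finally, with equal weights, enough samples and a suitable depth, the trained network is a convergent regularization in mean for any image distribution on a compact subset of $\R^d$ on which the operator is injective.
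\end{abstract}

\section{Introduction}

Many tasks in medical imaging are inverse problems. Accelerated MRI and sparse-view CT, for instance, have to recover an image from too few linear measurements. Such problems need regularization. A common approach is to run an iterative algorithm with a convex penalty for a limited number of steps \cite{EHN}.

Deep learning has changed this approach in two ways. One line of work learns the penalty. Lunz et al.\ \cite{Lunz} trained it as a critic that separates real images from crude reconstructions. Mukherjee et al.\ \cite{ACR} represented the critic by an input-convex neural network (ICNN) \cite{Amos}, and Heaton et al.\ \cite{Heaton} used critics to approximate the projection onto the data. A second line of work unfolds the iteration into a deep neural network (DNN) and learns its layers \cite{LISTA,Monga}. The two were combined in \cite{UAR}, where the critic examines the output of the network. Cui, Zhu, Cheng and Liang \cite{Cui} coupled them more tightly. In their scheme the critic is convex, it examines all layers, and each layer is trained to be its proximal mapping.

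However, it was not known whether this joint training can be carried out. The penalty has to be optimal against iterates that depend on the penalty itself through $K$ nonlinear layers. Existing training guarantees concern other situations. Shah et al.\ \cite{Shah} treat over-parametrized unfolded ISTA and ADMM networks with smooth activations. Karan et al.\ \cite{Karan} treat layerwise training for product priors and Gaussian matrices. Convex reformulations are known for two-layer networks and certain shallow GANs \cite{Pilanci,Sahiner}, but for ReLU activations their size is exponential in the rank of the data. Juditsky and Nemirovski \cite{JN} replaced a nonconvex one-layer fit by a monotone variational inequality, and Xu, Cheng and Xie \cite{Xu} carried this idea to networks, with guarantees when only the last layer is trained. On the negative side, general constrained min-max problems are PPAD-hard \cite{DSZ}.

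This paper determines the complexity of the training problem of \cite{Cui} with exact proximal layers, for every way of weighting the layers in the adversarial loss. In \cite{Cui}, a loss on all layers is motivated by faster reconstruction. We find that it is also what makes training tractable. The main contributions are as follows.
\begin{itemize}
\item We associate a $K\times K$ matrix $H_w$ with the layer weights $w$. If $H_w\succeq0$, training is a monotone problem. If $H_w\succ0$, as for equal weights, all solutions have the same iterates on the training distribution.
\item If $H_w\succeq0$, training over \emph{all} convex $1$-Lipschitz penalties on a finite data set is a convex program of polynomial size. The depth, the linear operator and the data are arbitrary. For every other fixed rational $w$, the same problem is PPAD-hard.
\item If $H_w\succeq0$ and the penalty is linear in its parameters, stochastic training with weight decay and sufficiently accurate modules converges from every initialization. The rate has no explicit dependence on the dimension.
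\item For equal weights, we bound the mean error of the last layer. This gives a convergent regularization when the operator is injective on a compact data set. Neither convexity of that set nor the projection assumption of \cite{Lunz,Heaton,Cui} is needed.
\end{itemize}

Section \ref{sec:back} collects the background. Section \ref{sec:main} describes training and testing and states the results, of which Theorem \ref{thm:dich} is the main one. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Background}\label{sec:back}
\subsection{Inverse Problems in Imaging}
Let $A:X\to Y$ be a bounded linear operator between separable real Hilbert spaces. We want to recover an image $x$ from a measurement $y\approx Ax$. Training uses a distribution $\mu$ of images and a distribution $\nu$ of measurements, both with finite second moments. They may be empirical, and no pairing between them is given.

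\subsection{Handcraft Regularization Methods}
Let $\cC$ be the set of convex $1$-Lipschitz functions on $X$. Fix $\eta>0$ with $\eta\|A\|^2\le1$ and put $B=I-\eta A^*A$, so that $\|B\|\le1$. Fix also a bounded linear initialization $A^\sharp:Y\to X$, such as $A^*$ or a bounded pseudo-inverse. Proximal gradient descent with penalty $f\in\cC$ reads
\begin{equation}\label{pgd}
x_0^f(y)=A^\sharp y,\qquad x_k^f(y)=\prox_f\big(Bx_{k-1}^f(y)+\eta A^*y\big),
\end{equation}
where $\prox_f(\xi)$ minimizes $\frac12\|z-\xi\|^2+f(z)$. The map $\prox_f$ is nonexpansive, and $z=\prox_f(\xi)$ if and only if $\xi-z\in\partial f(z)$. In particular $\|\xi-z\|\le1$. With $F(z)=\frac\eta2\|Az-y\|^2+f(z)$, the iterates satisfy the standard inequality \cite[Lemma 2.3]{BT}
\begin{equation}\label{evi}
F(x_k^f)-F(u)\le\tfrac12\|x_{k-1}^f-u\|^2-\tfrac12\|x_k^f-u\|^2\qquad\text{for all }u\in X.
\end{equation}

\subsection{Unfolding Methods}
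An unfolded DNN consists of $K$ steps of (\ref{pgd}) with a learned module in place of $\prox_f$. The scheme of \cite{Cui} alternates between two subproblems.

\textbf{Subproblem 1:} With the penalty $f$ and the input $\xi$ of a layer held fixed, the module of that layer minimizes $\frac12\|z-\xi\|^2+f(z)$.

\textbf{Subproblem 2:} With the modules held fixed, the penalty maximizes the difference between its mean on the layer outputs and its mean on real images.

\section{Unfolded DNN for Inverse Problems}\label{sec:main}
\subsection{Training Procedure}
Let $w=(w_1,\dots,w_K)$ be nonnegative weights with sum $1$. The choice in \cite{Cui} is $w_k=1/K$. A critic that examines only the output corresponds to $w=(0,\dots,0,1)$. If Subproblem 1 is solved for $f$, the network is (\ref{pgd}), and the objective of Subproblem 2 at a penalty $h$ is
\[
\cL(f,h)=\sum_{k=1}^Kw_k\,\E_{y\sim\nu}\,h\big(x_k^f(y)\big)-\E_{x\sim\mu}\,h(x).
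\]
\begin{definition}
Let $\cF\subset\cC$. The gap of $f\in\cF$ is $\gap(f)=\sup_{h\in\cF}\cL(f,h)-\cL(f,f)$. We call $f$ an $\varepsilon$-equilibrium in $\cF$ if $\gap(f)\le\varepsilon$, and an equilibrium if $\gap(f)=0$.
\end{definition}
At an equilibrium, both subproblems are solved globally at the same time. The penalty in \cite{Cui} is also nonnegative. For bounded data this is no restriction in $\cC$, because $f$ and $\max(f+c,0)$ have the same iterates and the same gap when $c$ is large.

\begin{definition}
Let $H_w$ be the symmetric $K\times K$ matrix with
\[
(H_w)_{kk}=2w_k,\qquad (H_w)_{kl}=w_{\max(k,l)}\quad(k\ne l).
\]
The weights are \emph{admissible} if $H_w\succeq0$.
\end{definition}
\begin{proposition}\label{pro:w}
If $w_1\ge\dots\ge w_K>0$, then $H_w\succeq w_KI$. If $w_l>4w_k$ for some $k<l$, then $w$ is not admissible. For $K=2$, admissibility is equivalent to $w_2\le4w_1$.
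\end{proposition}

Admissibility is the condition under which the couplings between layers add up with the right sign.
\begin{theorem}\label{thm:mono}
Let $w$ be admissible. Then
\begin{equation}\label{mono}
\cL(f,h)-\cL(f,f)+\cL(h,f)-\cL(h,h)\ge0\qquad\text{for all }f,h\in\cC.
\end{equation}
If $H_w\succ0$, then for every $\cF\subset\cC$, all $f,h\in\cF$ and all $k\le K$,
\[
\E_\nu\|x_k^f-x_k^h\|^2\le\frac{2k}{\lambda_{\min}(H_w)}\big(\gap(f)+\gap(h)\big).
\]
For equal weights and $k=K$, the factor on the right can be replaced by $2K$.
\end{theorem}

We now take $\cF=\cC$, $X=\R^d$ and finite data $\mu=\sum_{m=1}^M\mu_m\delta_{x^m}$, $\nu=\sum_{n=1}^N\nu_n\delta_{y^n}$ with positive masses. Write $i=(n,k)$ and $\omega_i=\nu_nw_k$. The main unknowns are the subgradients $g_i$ used by the layers. They determine candidate iterates $u_i$ through the affine recursion
\[
u_{n,0}=A^\sharp y^n,\qquad u_{n,k}=Bu_{n,k-1}+\eta A^*y^n-g_{n,k}.
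\]
\begin{algorithm}[H]
\caption{Training by a convex program.}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $A$, $A^\sharp$, $\eta$, positive weights $w$, finite data $\mu$ and $\nu$.
\STATE Over $g_i\in\R^d$ and scalars $\pi_{im},\alpha_i,\beta_m$, minimize
\begin{equation}\label{prog}
P=\sum_i\omega_i\Big(\Big\|u_i-\sum_m\pi_{im}x^m\Big\|-\ip{g_i}{u_i}+\alpha_i\Big)+\sum_m\mu_m\beta_m
\end{equation}
subject to $\|g_i\|\le1$, \ $\alpha_i+\beta_m\ge\ip{g_i}{x^m}$, \ $\pi_{im}\ge0$, \ $\sum_m\pi_{im}=1$, \ $\sum_i\omega_i\pi_{im}=\mu_m$.
\ENSURE the penalty $f(x)=\max_i\big(\ip{g_i}{x}-\alpha_i\big)$.
\end{algorithmic}
\end{algorithm}
The output is a ReLU ICNN, since $\max(a,b)=b+(a-b)_+$. The construction draws on two known ideas. One is the Brezis--Ekeland principle \cite{BE}, which describes a gradient flow as the zero of a convex functional. The other is the duality between convex Lipschitz functions and barycentric transport \cite{GRST}. Here the potential driving the flow is itself unknown.

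\begin{theorem}\label{thm:prog}
Let all $w_k$ be positive.\\
(a) The minimum of (\ref{prog}) is zero and is attained.\\
(b) At every feasible point, the penalty $f$ of Algorithm \ref{alg:1} belongs to $\cC$, and its gap in $\cC$ satisfies
\[
\gap(f)\le P+2\Big(P\sum_{k=1}^K w_k^{-1}\Big)^{1/2}.
\]
(c) If $w$ is admissible, (\ref{prog}) is a convex program.
\end{theorem}

For fixed $K$ and rational $w$, let $\textsc{Train}(w)$ be the following problem. The input consists of matrices $A,A^\sharp$, a step size with $\eta\|A\|^2\le1$, finite data $\mu,\nu$ and $\varepsilon\in(0,1)$, all rational. The output is an $\varepsilon$-equilibrium in $\cC$, in any representation that can be evaluated in polynomial time. An $\varepsilon$-equilibrium always exists by Theorem \ref{thm:prog}, applied after a small perturbation of $w$ if some weights vanish.

\begin{theorem}\label{thm:dich}~\\
(a) If $w$ is admissible, $\textsc{Train}(w)$ is solvable in time polynomial in the bit length of the input, and so with polynomial dependence on $\log(1/\varepsilon)$. The time is also polynomial in $K$ and the bit length of $w$.\\
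(b) If $w$ is not admissible, $\textsc{Train}(w)$ is PPAD-hard. This holds even if $A=A^\sharp$ is a multiple of the identity, $\nu$ has at most $K+5$ atoms, and $1/\varepsilon$ and the norms of the data are bounded by a polynomial in $d$.
\end{theorem}
\begin{remark}
Thus equal weights are tractable at every depth. By contrast, once some layer has more than four times the weight of an earlier layer, training is at least as hard as finding a Nash equilibrium of a bimatrix game. The two cases have the same architecture and the same class of penalties.
\end{remark}

Algorithm \ref{alg:1} processes the whole data set at once. We next consider an alternating stochastic procedure, which is closer to the one in \cite{Cui}.
\begin{assumption}\label{as:lin}
$V$ is a separable Hilbert space, $\psi:X\to V$ is $1$-Lipschitz, and $\Theta$ is a nonempty closed convex subset of the unit ball of $V$. For each $\theta\in\Theta$ the function $f_\theta=\ip{\theta}{\psi(\cdot)}$ is convex, and $\cF=\{f_\theta:\theta\in\Theta\}$.
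\end{assumption}
Examples are weighted $\ell_1$ penalties and normalized ICNNs in which only the nonnegative output weights are trained.

\begin{algorithm}[H]
\caption{Stochastic training.}\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE any $\theta_0\in\Theta$, a number of steps $T$, weight decay $\lambda=T^{-1/4}$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $x\sim\mu$ and $y\sim\nu$, independently of the past.
\STATE Run (\ref{pgd}) on $y$ with modules approximating $\prox_{f_{\theta_t}}$, and call the outputs $\tilde x_1,\dots,\tilde x_K$.
\STATE Put $\widehat\Phi_t=\psi(x)-\sum_kw_k\psi(\tilde x_k)$ and
$\theta_{t+1}=\operatorname{proj}_\Theta\big(\theta_t-\frac{1}{\lambda(t+2)}(\widehat\Phi_t+\lambda\theta_t)\big)$.
\ENDFOR
\ENSURE $f_{\theta_T}$.
\end{algorithmic}
\end{algorithm}
\begin{theorem}\label{thm:sgd}
Let $w$ be admissible and let Assumption \ref{as:lin} hold. Suppose that at each step each module solves Subproblem 1 with expected excess value at most $T^{-3/2}/(2K^2)$. Then the gap in $\cF$ satisfies
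\[
\E\gap(f_{\theta_T})\le2(G+1)^2\,T^{-1/4},
\]
where $G=\|x\|_{L^2(\mu)}+\|A^\sharp y\|_{L^2(\nu)}+K\big(\eta\|A^*y\|_{L^2(\nu)}+2\big)$.
\end{theorem}
This is a bound for the last training iterate, and no derivative is propagated through the network.

\subsection{Testing Procedure}
At test time we run $K$ steps of (\ref{pgd}) with the learned penalty and return $x_K^f(y)$. The depth is the regularization parameter and is chosen a priori. The next statement controls both measurement noise and the passage from training data to new data. Here $W_1$ is the Wasserstein-$1$ distance.
\begin{proposition}\label{pro:lip}
For every $f\in\cC$ and $k\le K$, the map $x_k^f$ is Lipschitz with constant $L_K=(\|A^\sharp\|^2+\eta K)^{1/2}$. Replacing $(\mu,\nu)$ by $(\mu',\nu')$ changes any gap by at most $2W_1(\mu,\mu')+2L_KW_1(\nu,\nu')$.
\end{proposition}

\subsection{Convergence and Regularity}
It remains to show that a small gap gives a good reconstruction. We need some penalty in the class, which need not be known, to satisfy a variational source condition in the spirit of \cite{HKPS}.
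\begin{assumption}\label{as:vsc}
The distribution $\mu$ is concentrated on a set $\cM$, and $0\in\cF\subset\cC$. There are $h\in\cF$, $b\ge0$ and a concave nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ such that, for all $x\in\cM$ and $z\in X$,
\[
D(z,x):=h(z)-h(x)+b\|Az-Ax\|\ge0\qquad\text{and}\qquad\|z-x\|\le\Psi(D(z,x)).
\]
\end{assumption}
\begin{theorem}\label{thm:acc}
Let the weights be equal, let Assumption \ref{as:vsc} hold, and let $f$ be an $\varepsilon$-equilibrium in $\cF$. For any coupling $(x,y)$ of $\mu$ and $\nu$, put
\[
\Gamma=\varepsilon+\frac{\E\|A^\sharp y-x\|^2}{2K}+\frac\eta2\,\E\|Ax-y\|^2 .
\]
Then, for every $\delta\ge0$,
\[
\E\sup_{\|e\|\le\delta}\|x_K^f(y+e)-x\|\le10\,\Psi\Big(\Gamma+b\sqrt{8\Gamma/\eta}\Big)+L_K\delta .
\]
\end{theorem}

The uniqueness assumption of \cite{Cui}, imposed on every real image, says that $A$ is injective on the compact data set $\cM$. By compactness there is then a continuous concave nondecreasing function $\varpi$ with $\varpi(0)=0$ and $\|x-x'\|\le\varpi(\|Ax-Ax'\|)$ on $\cM$.
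\begin{proposition}\label{pro:vsc}
Let $A\neq0$ be injective on a compact set $\cM$ with $\mu(\cM)=1$. Then Assumption \ref{as:vsc} holds for $\cF=\cC$ with $\Psi(t)=2t+\varpi(c\sqrt t)$, where $b$ and $c$ depend only on $A$ and $\cM$. If $\cM$ is also convex, it holds with $b=1/\|A\|$ and $\Psi(t)=t+\varpi(\|A\|t)$.
\end{proposition}
\begin{corollary}\label{cor}
In the setting of Proposition \ref{pro:vsc}, let $X$ and $Y$ be finite-dimensional and $\nu=A_\#\mu$. Let $\mu_N,\nu_N$ be the empirical measures of $N$ independent samples from each, and put $\rho_N=\E[W_1(\mu,\mu_N)+W_1(\nu,\nu_N)]$, which tends to $0$. Let $f$ be an $\varepsilon$-equilibrium in $\cC$ for $(\mu_N,\nu_N)$ with equal weights, as computed by Algorithm \ref{alg:1}. If $\varepsilon\to0$, $K\to\infty$ and $\sqrt K(\delta+\rho_N)\to0$, then
\[
\E\sup_{\|e\|\le\delta}\|x_K^f(Ax+e)-x\|\to0,
\]
where the expectation is over the training data and an independent $x\sim\mu$.
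\end{corollary}

\section{Conclusion}\label{sec:concl}
We have classified the joint training of an unfolded proximal gradient network and an adversarial convex penalty. With exact proximal layers and all convex $1$-Lipschitz penalties, it is a convex program when $H_w\succeq0$ and PPAD-hard otherwise. The equal weights of \cite{Cui} lie on the tractable side. Under injectivity on a compact data set, they also give a convergent regularization in mean.

At least two questions remain. First, our results do not cover gradient training of the hidden weights of an ICNN or of U-Net modules, nor the supervised term added in the implementation of \cite{Cui}. Second, this paper is theoretical. Program (\ref{prog}) has $NK(d+M+1)+M$ unknowns, and we have not studied how to solve it efficiently at the scale of clinical images.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

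\subsection*{The proof of Proposition \ref{pro:w}}
\begin{proof}
Let $1_j$ be the indicator vector of $\{1,\dots,j\}$ and put $w_{K+1}=0$. Then
$H_w=\operatorname{diag}(w)+\sum_j(w_j-w_{j+1})1_j1_j^{\top}$,
which gives the first claim. The principal minor on rows $k<l$ is $w_l(4w_k-w_l)$, which gives the other two.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:mono}}
\begin{proof}
For $\Delta\in X^K$, with $\Delta_0=0$, define
\[
Q(\Delta)=\sum_kw_k\ip{\Delta_k-B\Delta_{k-1}}{\Delta_k}.
\]
Put $a_k=\|\Delta_k\|-\|\Delta_{k-1}\|$, so that $\|\Delta_k\|=\sum_{l\le k}a_l$. Since $\|B\|\le1$,
\begin{equation}\label{Q}
Q(\Delta)\ge\sum_kw_ka_k\sum_{l\le k}a_l=\tfrac12a^\top H_wa .
\end{equation}
Now fix $y$ and take $\Delta_k=x_k^f-x_k^h$. Let $g_k^f=Bx_{k-1}^f+\eta A^*y-x_k^f\in\partial f(x_k^f)$, and define $g_k^h$ likewise. Adding the two subgradient inequalities gives
\begin{equation}\label{one}
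(h-f)(x_k^f)-(h-f)(x_k^h)\ge\ip{g_k^h-g_k^f}{\Delta_k}=\ip{\Delta_k-B\Delta_{k-1}}{\Delta_k}.
\end{equation}
Multiply by $w_k$, sum over $k$ and integrate over $y$. The terms with $\mu$ cancel in (\ref{mono}), so its left side is at least $\E_\nu Q(\Delta)\ge0$.

For $f,h\in\cF$, that left side is at most $\gap(f)+\gap(h)$. By (\ref{Q}), $\|\Delta_k\|^2\le k\|a\|^2\le2kQ(\Delta)/\lambda_{\min}(H_w)$. For equal weights $H_w=(I+1_K1_K^\top)/K$, so that $Q(\Delta)\ge\|\Delta_K\|^2/(2K)$.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:prog}}
\begin{proof}
Write $\bar x_i=\sum_m\pi_{im}x^m$ and $P_0=\sum_i\omega_i\|u_i-\bar x_i\|$.

(b) Clearly $f\in\cC$ and $f(x^m)\le\beta_m$. Every $h\in\cC$ satisfies $h(u_i)\le\|u_i-\bar x_i\|+\sum_m\pi_{im}h(x^m)$. Hence
\begin{equation}\label{up}
\sum_i\omega_ih(u_i)-\E_\mu h\le P_0 .
\end{equation}
Put $s_i=f(u_i)-\ip{g_i}{u_i}+\alpha_i\ge0$. By the definition of $P$,
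\begin{equation}\label{low}
\sum_i\omega_if(u_i)-\E_\mu f\ge\sum_i\omega_is_i+P_0-P .
\end{equation}
Taking $h=f$ in (\ref{up}) shows that $0\le\sum_i\omega_is_i\le P$. For general $h$ we obtain
\[
\sum_i\omega_i(h-f)(u_i)-\E_\mu(h-f)\le P.
\]

It remains to compare $u_i$ with the true iterates. Let $z=\prox_f(u_i+g_i)$. The definitions of $f$ and $z$ give
\[
f(z)\ge f(u_i)-s_i+\ip{g_i}{z-u_i},\qquad f(u_i)\ge f(z)+\ip{u_i+g_i-z}{u_i-z}.
\]
Adding them yields $\|z-u_i\|^2\le s_i$. Since $u_{n,k}+g_{n,k}=Bu_{n,k-1}+\eta A^*y^n$, nonexpansiveness gives $\|x_k^f(y^n)-u_{n,k}\|\le\sum_{l\le k}\sqrt{s_{n,l}}$. By the Cauchy--Schwarz inequality,
\[
\sum_{n,k}\omega_{n,k}\|x_k^f(y^n)-u_{n,k}\|\le\sum_{n,l}\nu_n\sqrt{s_{n,l}}\le\Big(P\sum_lw_l^{-1}\Big)^{1/2}.
\]
As $h-f$ is $2$-Lipschitz, (b) follows.

(a) We have just seen that $P\ge0$. The feasible pairs $(g,\pi)$ form a nonempty compact convex set. Send such a pair to the set of feasible $(g',\pi')$ in which each $g_i'$ maximizes $\ip{g_i'}{u_i-\bar x_i}$ and $\pi'$ maximizes $\sum_{i,m}\omega_i\pi'_{im}\ip{g_i}{x^m}$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At that point $\ip{g_i}{u_i-\bar x_i}=\|u_i-\bar x_i\|$. Linear programming duality supplies feasible $\alpha,\beta$ with
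\[
\sum_i\omega_i\alpha_i+\sum_m\mu_m\beta_m=\sum_i\omega_i\ip{g_i}{\bar x_i}.
\]
Therefore $P=0$.

(c) The constraints are convex, and $P_0$ is convex because $u$ is affine in $g$. Write $u_{n,k}=u^\circ_{n,k}-\Delta_{n,k}$, where $u^\circ$ is the value of $u$ at $g=0$. Then $\Delta$ is linear in $g$ and $g_{n,k}=\Delta_{n,k}-B\Delta_{n,k-1}$. Thus
\[
-\sum_i\omega_i\ip{g_i}{u_i}=-\sum_i\omega_i\ip{g_i}{u_i^\circ}+\sum_n\nu_nQ(\Delta_n).
\]
By (\ref{Q}), the last sum is a nonnegative quadratic form, and so it is convex.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:dich}}
\begin{proof}[Proof of (a)]
By Proposition \ref{pro:w}, a zero weight is followed only by zero weights. Those layers do not affect the gap, so we delete them and assume that all $w_k>0$.

Let $R\ge1$ be a rational bound, of polynomial bit length, for all $\|x^m\|$ and all feasible $\|u_i\|$. At a minimizer of (\ref{prog}) we have $s_i=0$, and we may take $\beta_m=f(x^m)$. Shifting $\alpha$ and $\beta$ by opposite constants, we may also assume that $f(0)=0$. Then $|\alpha_i|,|\beta_m|\le2R$, so these bounds can be added to the program.

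The feasible set is now bounded. Within the affine space of its equality constraints, it contains a ball of radius $2^{-\mathrm{poly}}$ around the point $g=0$, $\pi_{im}=\mu_m$, $\alpha_i=\beta_m=1$. The objective is convex, has Lipschitz constant $2^{\mathrm{poly}}$, and can be evaluated to any precision in polynomial time. Under these conditions the ellipsoid method minimizes a convex function, up to an error $\varepsilon'$ in value and in feasibility, in time polynomial in the input length and $\log(1/\varepsilon')$ \cite[Section 4.3]{GLS}. Moving slightly toward the center of the ball restores exact feasibility. We can therefore find a feasible rational point with $P\le\varepsilon^2/(9\sum_kw_k^{-1})$. Theorem \ref{thm:prog}(b) gives $\gap(f)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of (b)]
We use the following theorem of Chen, Deng and Teng \cite{CDT}. Given $s\times s$ payoff matrices $U_1,U_2$ with rational entries in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/s$ by deviating. Put $p=2s$, let $\Theta\subset\R^p$ be the set of pairs of mixed strategies, and let
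\[
W=-\begin{pmatrix}0&U_1\\U_2^\top&0\end{pmatrix}.
\]
The sum of the two players' best gains at $\theta\in\Theta$ is $\max_{\theta'\in\Theta}\ip{W\theta}{\theta-\theta'}$.

We will build a family of penalties whose training problem is this game. We then add data that force every approximate equilibrium in $\cC$ to behave like a member of the family. Throughout, constants and polynomials depend only on $w$.

\medskip\noindent\emph{Step 1: factoring the game matrix.}
For rational $a\in(0,1)$ put $b=1-a^2$, and let $S_{kl}=w_kb^{k-l}$ for $l\le k$ and $S_{kl}=0$ for $l>k$. As $a\to0$, $S+S^\top\to H_w$. We can therefore fix $a$ and a rational vector $v$ with $v^\top Sv=-c<0$. Since $H_w\not\succeq0$, there is also an index $j\ge2$ with $w_j>0$.

We construct rational $p\times r$ matrices $J_1,\dots,J_K$, with $r=O(p)$ and bounded entries, such that each $J_k$ begins with the block $I$ and
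\begin{equation}\label{fact}
\sum_{k,l}S_{kl}J_kJ_l^\top=\kappa W\qquad\text{for a constant }\kappa>0.
\end{equation}
The matrices are concatenations of $p\times p$ blocks, whose contributions to (\ref{fact}) add up. Let $\Sigma=\sum_{k,l}S_{kl}$, and let $q$ be a common denominator of $c$ and the entries of $S$. We use the following blocks.
\[
\begin{array}{l|l|l}
\text{block of }J_k&\text{contribution}&\text{copies}\\\hline
I\text{ for all }k&\Sigma I&qc\\
I\text{ for }k=j,\ W^\top\text{ for }k=1,\ 0\text{ otherwise}&S_{j1}W+S_{jj}I+S_{11}W^\top W&qc\\
v_kI&-cI&q(\Sigma+S_{jj})\\
v_kW^\top&-cW^\top W&qS_{11}
\end{array}
\]
The total is $qcS_{j1}W$, which proves (\ref{fact}).

\medskip\noindent\emph{Step 2: a family of penalties.}
Let $X=Y=\R^{K+2}\times\R^r=\R^d$ with standard basis $e_1,\dots,e_d$. Take $A=A^\sharp=aI$ and $\eta=1$, so that $B=bI$. The numbers $\lambda_k=a(1+b+\dots+b^k)$ are positive and strictly increasing. For every $f\in\cC$,
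\begin{equation}\label{traj}
x_k^f(y)=\lambda_ky-\sum_{l\le k}b^{k-l}g_l\quad\text{with }g_l\in\partial f(x_l^f(y)),\qquad\text{so}\quad\|x_k^f(y)-\lambda_ky\|\le K.
\end{equation}
Choose a rational $\tau>0$ with $1/\tau=O(p)$ and $\|\tau J_k^\top\theta\|\le\frac12$ on $\Theta$. For $\theta\in\Theta$ define
\[
\begin{array}{lll}
g_k(\theta)=\frac12e_k+(0,\tau J_k^\top\theta),&\quad\ell_k^\theta(x)=\ip{g_k(\theta)}{x}-\frac12\lambda_k^2&\quad(k\le K),\\[2pt]
g_k(\theta)=e_k,&\quad\ell_k^\theta(x)=\ip{e_k}{x}&\quad(k=K+1,K+2).
\end{array}
\]
Let $\varphi_\theta=\max_{k\le K+2}\ell_k^\theta$, which belongs to $\cC$. We call $\ell_k^\theta$ its $k$th piece. On $\R^{K+2}\times\{0\}$ the pieces do not depend on $\theta$.

Put $\bar y=2\sum_{k\le K}\lambda_ke_k$. Let $z_k=\lambda_k\bar y$ for $k\le K$ and $z_k=e_k$ for $k>K$. For $k,l\le K$ we have $\ell_l^\theta(z_k)=\frac12(\lambda_k^2-(\lambda_k-\lambda_l)^2)$, and the last two pieces vanish at $z_k$. For $k>K$, piece $k$ equals $1$ at $z_k$ and the others are nonpositive. So piece $k$ is strictly the largest at $z_k$ for every $k$.

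For $k\ne l$, let $z_{kl}=z_{lk}$ be the point of $\R^{K+2}\times\{0\}$ where pieces $k$ and $l$ equal $0$ and all other pieces equal $-1$. All pieces are $1$-Lipschitz. Hence there is a rational constant $\rho>0$ such that, for all $\theta$, piece $k$ is the largest within distance $\rho$ of $z_k$, and piece $k$ or $l$ is the largest within distance $\rho$ of $z_{kl}$.

\medskip\noindent\emph{Step 3: describing the slopes by pairwise inequalities.}
For $g\in\R^d$, let $\vartheta(g)$ be $1/\tau$ times the first $p$ coordinates of its $\R^r$-part. For $k\le K$, the set $g_k(\Theta)$ is described by three conditions: the $\R^{K+2}$-part of $g$ is $\frac12e_k$; $\vartheta(g)\in\Theta$; and the $\R^r$-part of $g$ is $\tau J_k^\top\vartheta(g)$. Write each scalar equation as two inequalities. We form a list of triples $(k,l,n)$, each of which stands for the inequality
\begin{equation}\label{pair}
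\ip{g_k-g_l}{n}\ge0.
\end{equation}
For every $k\le K$ the list contains:
\begin{itemize}
\item[(i)] $(k,K+2,\pm e_{K+1})$ and $(k,K+1,\pm e_{K+2})$;
\item[(ii)] $(k,K+1,n'+t\,e_{K+1})$ for each defining inequality $\ip{g}{n'}\ge t$ of $g_k(\Theta)$ that does not involve the coordinates $K+1,K+2$;
\item[(iii)] $(k,1,\pm e_i)$ for $K+2<i\le K+2+p$, if $k\neq1$.
\end{itemize}
The slopes $g_k(\theta)$ satisfy all these inequalities. Divide all vectors $n$ by one polynomially bounded integer so that $\|n\|\le1$.

Conversely, suppose that vectors $\tilde g_1,\dots,\tilde g_{K+2}$ satisfy all inequalities (\ref{pair}) up to an error $\zeta$, and that $\|\tilde g_k-e_k\|\le\zeta$ for $k>K$. Then the following hold for $k\le K$, up to errors $\mathrm{poly}(p)\zeta$. By (i), the coordinates $K+1,K+2$ of $\tilde g_k$ vanish. By (ii), $\tilde g_k$ then satisfies the description of $g_k(\Theta)$. By (iii), $\vartheta(\tilde g_k)=\vartheta(\tilde g_1)$. Taking for $\theta$ the point of $\Theta$ nearest to $\vartheta(\tilde g_1)$, we get
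\begin{equation}\label{near}
\|\tilde g_k-g_k(\theta)\|\le\mathrm{poly}(p)\,\zeta\qquad\text{for all }k.
\end{equation}

\medskip\noindent\emph{Step 4: a functional that enforces the family.}
For $k\le K+2$, let $V_k$ consist of the points $z_k\pm\rho e_i$ $(i\le d)$, the points $z_{kl}$ $(l\ne k)$, and the points $z_{kl}+\rho n$ for the triples $(k,l,n)$ in the list. Let $\bar v_k$ be the centroid of $V_k$. By Step 2 and (\ref{pair}), $\varphi_\theta=\ell_k^\theta$ on $V_k$, and hence on its convex hull. Define
\[
\Lambda(h)=\sum_{k=1}^{K+2}\Big[h(\bar v_k)-\frac1{|V_k|}\sum_{z\in V_k}h(z)\Big]+\sum_{k=K+1}^{K+2}\big[h(z_k+\rho e_k)-h(z_k)-\rho\big].
\]
Each of these $K+4$ brackets is nonpositive for $h\in\cC$ and zero for $h=\varphi_\theta$.

\emph{Claim. If $h\in\cC$ and $\Lambda(h)\ge-\iota$ with $0<\iota\le1$, then there is $\theta\in\Theta$ such that $\|g-g_k(\theta)\|\le\mathrm{poly}(p)\sqrt\iota$ whenever $g\in\partial h(x)$ and $\|x-z_k\|\le\rho/(2\sqrt d)$.}

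To prove it, let $\tilde\ell_k$ be a supporting affine function of $h$ at $\bar v_k$, with slope $\tilde g_k$. The convex function $h-\tilde\ell_k$ is nonnegative everywhere, and its mean over $V_k$ is at most $\iota$. With $\iota'=\iota\max_k|V_k|$ we get
\begin{equation}\label{flat}
0\le h-\tilde\ell_k\le\iota'\qquad\text{on }\operatorname{conv}V_k.
\end{equation}
For a triple $(k,l,n)$, the function $\tilde\ell_k-\tilde\ell_l$ is therefore at least $-\iota'$ at $z_{kl}+\rho n\in V_k$ and at most $\iota'$ at $z_{kl}\in V_l$. Thus $\ip{\tilde g_k-\tilde g_l}{n}\ge-2\iota'/\rho$.

For $k>K$, the last brackets and (\ref{flat}) give $\ip{\tilde g_k}{e_k}\ge1-2\iota'/\rho$. Since $\|\tilde g_k\|\le1$, it follows that $\|\tilde g_k-e_k\|^2\le4\iota'/\rho$. So (\ref{near}) holds with $\zeta=\mathrm{poly}(p)\sqrt\iota$.

Finally, $\operatorname{conv}V_k$ contains the ball of radius $\rho/\sqrt d$ around $z_k$. By (\ref{flat}), the subgradients of $h-\tilde\ell_k$ on the ball of half that radius have norm at most $2\sqrt d\,\iota'/\rho$. This proves the claim.

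\medskip\noindent\emph{Step 5: the training data.}
Let $\varepsilon<1/(K+4)$ be an inverse polynomial in $p$, and let $\Omega$ be a large integer. Both are fixed below. Up to its constant term, each bracket of $\Lambda$ has the form $h(o)-\int h\,d\chi$, with a point $o$ and a finitely supported probability measure $\chi$.

For each bracket, let $\nu$ give mass $\varepsilon$ to the auxiliary measurement $\Omega o/\lambda_j$. The remaining mass goes to the main measurement $\Omega\bar y$. To define $\mu$, start from $\sum_{n,k}\nu_nw_k\delta_{\lambda_ky^n}$. For each auxiliary measurement, the term with $k=j$ is $\varepsilon w_j\delta_{\Omega o}$. Replace this term by $\varepsilon w_j$ times the image of $\chi$ under $x\mapsto\Omega x$.

For $h\in\cC$ put $\hat h(x)=h(\Omega x)/\Omega$, which is again in $\cC$. Write $x_k=x_k^f(\Omega\bar y)$. By (\ref{traj}), for all $f,h\in\cC$,
\begin{equation}\label{split}
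\cL(f,h)=\varepsilon w_j\Omega\big(\Lambda(\hat h)+2\rho\big)+\sum_kw_k\big[h(x_k)-h(\Omega z_k)\big]+O(\varepsilon),
\end{equation}
and the sum over $k$ has absolute value at most $K$.

\medskip\noindent\emph{Step 6: decoding.}
Let $f$ be an $\varepsilon$-equilibrium in $\cC$. For $\theta'\in\Theta$, let $h$ be the function with $\hat h=\varphi_{\theta'}$. Since $\cL(f,h)-\cL(f,f)\le\varepsilon$ and $\Lambda(\hat h)=0$, formula (\ref{split}) gives $\Lambda(\hat f)\ge-O(1/(\varepsilon\Omega))$.

Take $\Omega=\mathrm{poly}(p)/\varepsilon^3$ large enough, and in particular $\Omega\ge2K\sqrt d/\rho$. The claim then gives $\theta\in\Theta$, depending only on $f$, such that all subgradients of $f$ within distance $K$ of $\Omega z_k$ are within $\varepsilon$ of $g_k(\theta)$. By (\ref{traj}),
\[
x_k-\Omega z_k=-\sum_{l\le k}b^{k-l}g_l(\theta)+O(\varepsilon),\qquad f(x_k)-f(\Omega z_k)=\ip{g_k(\theta)}{x_k-\Omega z_k}+O(\varepsilon).
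\]
On the same ball, $h$ is affine with slope $g_k(\theta')$. Using (\ref{split}), $\Lambda(\hat f)\le0$ and (\ref{fact}), we obtain
\begin{align*}
\varepsilon\ge\cL(f,h)-\cL(f,f)&\ge\sum_{k,l}S_{kl}\ip{g_k(\theta)-g_k(\theta')}{g_l(\theta)}-O(\varepsilon)\\
&=\kappa\tau^2\ip{W\theta}{\theta-\theta'}-O(\varepsilon).
\end{align*}
Since $\theta'$ was arbitrary, neither player can gain more than $O(\varepsilon p^2)$ at $\theta$.

The differences $f(\Omega z_1+e_i)-f(\Omega z_1)$ for $K+2<i\le K+2+p$ give the coordinates of $\tau\theta$ up to $\varepsilon$. By evaluating $f$ and projecting onto $\Theta$, we thus compute a point of $\Theta$ within $\mathrm{poly}(p)\varepsilon$ of $\theta$. If $\varepsilon$ is a sufficiently small inverse polynomial, neither player can gain more than $1/s$ at this point. All the data are rational, have norm at most $\mathrm{poly}(p)$, and are computed in polynomial time.
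\end{proof}

\subsection*{The proof of Theorem \ref{thm:sgd}}
\begin{proof}
Put $\Phi(\theta)=\E_\mu\psi(x)-\sum_kw_k\E_\nu\psi(x_k^{f_\theta}(y))$. Then $\cL(f_\theta,f_{\theta'})=-\ip{\Phi(\theta)}{\theta'}$. Hence $\gap(f_\theta)=\sup_{\theta'\in\Theta}\ip{\Phi(\theta)}{\theta-\theta'}$, and (\ref{mono}) says that $\Phi$ is monotone.

The function $f_\theta-f_{\theta'}$ is $\|\theta-\theta'\|$-Lipschitz. So (\ref{one}) gives $\|\Delta_k\|\le\|\Delta_{k-1}\|+\|\theta-\theta'\|$, and $\Phi$ is $K$-Lipschitz. Since $\Phi+\lambda I$ is strongly monotone and Lipschitz, there is $\theta^*\in\Theta$ with
\[
\ip{\Phi(\theta^*)+\lambda\theta^*}{\theta-\theta^*}\ge0\qquad\text{for all }\theta\in\Theta.
\]
It follows that $\gap(f_{\theta^*})\le\lambda$ and $\ip{\Phi(\theta)+\lambda\theta}{\theta-\theta^*}\ge\lambda\|\theta-\theta^*\|^2$.

Subproblem 1 is $1$-strongly convex, so each module has root mean square error at most $T^{-3/4}/K$. By nonexpansiveness, $\tilde x_k$ is within $T^{-3/4}$ of the exact iterate in $L^2$. Thus $\widehat\Phi_t$ is within $T^{-3/4}$ in $L^2$ of a vector whose conditional mean given the past is $\Phi(\theta_t)$. Each layer increases the $L^2$ norm by at most $\eta\|A^*y\|_{L^2}+2$. Therefore $\E\|\widehat\Phi_t\|^2\le G^2$ and $\|\Phi\|\le G$.

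Let $r_t=\E\|\theta_t-\theta^*\|^2$. Expanding the update and using $\operatorname{diam}\Theta\le2$, we get
\[
r_{t+1}\le\frac{t}{t+2}\,r_t+\frac{4T^{-3/4}}{\lambda(t+2)}+\frac{(G+1)^2}{\lambda^2(t+2)^2}.
\]
Multiplying by $(t+1)(t+2)$ and summing over $t<T$ gives
\[
r_T\le\frac{2T^{-3/4}}{\lambda}+\frac{(G+1)^2}{\lambda^2T}\le(G+2)^2T^{-1/2}.
\]
The gap is Lipschitz in $\theta$ with constant $2K+G\le2G$. Hence
$\E\gap(f_{\theta_T})\le(1+2G(G+2))T^{-1/4}\le2(G+1)^2T^{-1/4}$.
\end{proof}

\subsection*{The proof of Proposition \ref{pro:lip}}
\begin{proof}
Put $\Delta_k=x_k^f(y)-x_k^f(y')$, $e=y-y'$ and $r=A\Delta_{k-1}-e$. Since $\eta\|A\|^2\le1$,
\[
\|\Delta_k\|^2\le\|\Delta_{k-1}-\eta A^*r\|^2\le\|\Delta_{k-1}\|^2-\eta\|r\|^2-2\eta\ip{e}{r}\le\|\Delta_{k-1}\|^2+\eta\|e\|^2.
\]
This proves the first claim. For $h\in\cC$, the function $h\circ x_k^f$ is then $L_K$-Lipschitz. So each $\cL(f,h)$ changes by at most $W_1(\mu,\mu')+L_KW_1(\nu,\nu')$, and a gap changes by at most twice as much.
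\end{proof}

\subsection*{The proof of Theorem \ref{thm:acc}}
\begin{proof}
Write $x_k=x_k^f(y)$. We first show that, for all $y$ and $u$,
\begin{equation}\label{last}
\|x_K-u\|\le\frac{10}{K}\sum_{k=1}^K\|x_k-u\|.
\end{equation}
This is trivial for $K\le2$, so let $K\ge3$. The step lengths $v_k=\|x_k-x_{k-1}\|$ are nonincreasing, because the iteration map is nonexpansive. Inequality (\ref{evi}) at the point $x_{k-1}$ gives $F(x_{k-1})-F(x_k)\ge v_k^2/2$. Summing (\ref{evi}) at the point $x_j$ over $i<k\le j$, we get
\[
\tfrac12\|x_i-x_j\|^2\ge\sum_{k=i+1}^j\big(F(x_k)-F(x_j)\big)\ge\tfrac14(j-i)(j-i-1)v_j^2 .
\]
Thus $v_j\le2\|x_i-x_j\|/(j-i)$ whenever $j-i\ge2$.

Let $r=\lfloor K/3\rfloor\ge K/5$. For $1\le i\le r$ put $j=i+K-r$, so that $j-i\ge2r$ and $K-j<r$. Then $\|x_K-x_j\|\le(K-j)v_j\le\|x_i-x_j\|$, and so
\[
\|x_K-u\|\le\|x_i-u\|+2\|x_j-u\|.
\]
The $2r$ indices that occur are distinct. Summing over $i$ proves (\ref{last}).

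Now average (\ref{evi}) with $u=x$ over $k$ and take expectations. Since $\cL(f,h')\le\cL(f,f)+\varepsilon$ for all $h'\in\cF$, we get
\[
\frac{\eta}{2K}\sum_k\E\|Ax_k-y\|^2+\cL(f,h')\le\Gamma\qquad\text{for all }h'\in\cF.
\]
(A similar comparison is used in online inverse optimization \cite{BPS}.) The choice $h'=0$, together with $\E\|Ax-y\|^2\le2\Gamma/\eta$, gives $\frac1K\sum_k\E\|Ax_k-Ax\|\le\sqrt{8\Gamma/\eta}$. The choice $h'=h$ gives $\cL(f,h)\le\Gamma$. Hence
\[
\frac1K\sum_k\E D(x_k,x)\le\Gamma+b\sqrt{8\Gamma/\eta}.
\]
Assumption \ref{as:vsc}, Jensen's inequality and (\ref{last}) give the bound for $\delta=0$. Proposition \ref{pro:lip} accounts for the term $L_K\delta$.
\end{proof}

\subsection*{The proof of Proposition \ref{pro:vsc} and Corollary \ref{cor}}
\begin{proof}
If $\cM$ is convex, let $h$ be the distance to $\cM$ and $b=1/\|A\|$. With $z'$ the projection of $z$ onto $\cM$,
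\[
\|z-x\|\le h(z)+\varpi(\|Az'-Ax\|)\le D(z,x)+\varpi(\|A\|D(z,x)).
\]

In general, let $R>0$ bound $\|Ax\|$ on $\cM$, and put $b=1/(2\|A\|)$ and $\gamma=b/(2R)$. Let $\chi$ range over the finitely supported probability measures on $\cM$, write $\bar\chi$ for the mean of $\chi$, and define
\[
h(z)=\inf_\chi\Big(\|z-\bar\chi\|+\gamma\int\|Ax'\|^2\,d\chi(x')\Big).
\]
The expression is jointly convex in $(z,\chi)$ and $1$-Lipschitz in $z$, so $h\in\cC$. For $x\in\cM$ we have $h(x)\le\gamma\|Ax\|^2$. Put $V_\chi=\int\|Ax'-Ax\|^2d\chi(x')$. Then
\begin{align*}
\gamma\int\|Ax'\|^2d\chi-\gamma\|Ax\|^2&=\gamma V_\chi+2\gamma\ip{Ax}{A\bar\chi-Ax}\\
&\ge\gamma V_\chi-\tfrac12\|z-\bar\chi\|-b\|Az-Ax\|.
\end{align*}
Hence $D(z,x)\ge\inf_\chi\big(\frac12\|z-\bar\chi\|+\gamma V_\chi\big)\ge0$. By Jensen's inequality, $\|z-x\|\le\|z-\bar\chi\|+\varpi(\sqrt{V_\chi})$ for every $\chi$. Passing to a minimizing sequence gives
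\[
\|z-x\|\le2D(z,x)+\varpi\big(\sqrt{D(z,x)/\gamma}\big).
\]
This proves the proposition.

For the corollary, Proposition \ref{pro:lip} shows that $f$ has gap at most $\varepsilon+2W_1(\mu,\mu_N)+2L_KW_1(\nu,\nu_N)$ for $(\mu,\nu)$. Apply Theorem \ref{thm:acc} with $y=Ax$, conditionally on the training data. The hypotheses give $\E\Gamma\to0$ and $L_K\delta\to0$. The first term of the bound is concave in $\Gamma$ and tends to $0$ with $\Gamma$, so Jensen's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Amos} B. Amos, L. Xu, J. Z. Kolter, Input convex neural networks, ICML, 2017.
\bibitem{BPS} A. B\"armann, S. Pokutta, O. Schneider, Emulating the expert: inverse optimization through online learning, ICML, 2017.
\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).
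\bibitem{BE} H. Brezis, I. Ekeland, Un principe variationnel associ\'e \`a certaines \'equations paraboliques, C. R. Acad. Sci. Paris 282 (1976).
\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, J. ACM 56 (2009).
\bibitem{Cui} Z.-X. Cui, Q. Zhu, J. Cheng, D. Liang, Deep unfolding as iterative regularization for imaging inverse problems, arXiv:2211.13452.
\bibitem{DSZ} C. Daskalakis, S. Skoulakis, M. Zampetakis, The complexity of constrained min-max optimization, STOC, 2021.
\bibitem{EHN} H. W. Engl, M. Hanke, A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.
\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali, Kantorovich duality for general transport costs and applications, J. Funct. Anal. 273 (2017).
\bibitem{LISTA} K. Gregor, Y. LeCun, Learning fast approximations of sparse coding, ICML, 2010.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
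\bibitem{Heaton} H. Heaton, S. Wu Fung, A. T. Lin, S. Osher, W. Yin, Wasserstein-based projections with applications to inverse problems, arXiv:2008.02200.
\bibitem{HKPS} B. Hofmann, B. Kaltenbacher, C. P\"oschl, O. Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators, Inverse Problems 23 (2007).
\bibitem{JN} A. Juditsky, A. Nemirovski, Signal recovery by stochastic optimization, Autom. Remote Control 80 (2019).
\bibitem{Karan} A. Karan, K. Shah, S. Chen, Y. C. Eldar, Unrolled denoising networks provably learn optimal Bayesian inference, arXiv:2409.12947.
\bibitem{Lunz} S. Lunz, O. \"Oktem, C.-B. Sch\"onlieb, Adversarial regularizers in inverse problems, NeurIPS, 2018.
\bibitem{Monga} V. Monga, Y. Li, Y. C. Eldar, Algorithm unrolling: interpretable, efficient deep learning for signal and image processing, IEEE Signal Process. Mag. 38 (2021).
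\bibitem{UAR} S. Mukherjee, M. Carioni, O. \"Oktem, C.-B. Sch\"onlieb, End-to-end reconstruction meets data-driven regularization for inverse problems, arXiv:2106.03538.
\bibitem{ACR} S. Mukherjee, S. Dittmer, Z. Shumaylov, S. Lunz, O. \"Oktem, C.-B. Sch\"onlieb, Learned convex regularizers for inverse problems, arXiv:2008.02839.
\bibitem{Pilanci} M. Pilanci, T. Ergen, Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks, ICML, 2020.
\bibitem{Sahiner} A. Sahiner et al., Hidden convexity of Wasserstein GANs: interpretable generative models with closed-form solutions, ICLR, 2022.
\bibitem{Shah} S. B. Shah, P. Pradhan, W. Pu, R. Randhi, M. R. D. Rodrigues, Y. C. Eldar, Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding, arXiv:2309.06195.
\bibitem{Xu} C. Xu, X. Cheng, Y. Xie, An alternative approach to train neural networks using monotone variational inequality, arXiv:2202.08876.
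\end{thebibliography}
\end{document}
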